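\documentclass[oneside,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\nr}{nr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}

\title[Degree thresholds for patterned random matrices]{Sharp degree thresholds for even-power LES of time-dependent Gaussian patterned random matrices}
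\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kumar, Maurya and Saha proved process limit theorems for the trace of a fixed power of a generalized patterned random matrix with Brownian or Ornstein--Uhlenbeck entries. We determine how fast an even power $p$ may grow with the dimension $N$. Under their assumption on the link function and a non-degeneracy condition, the fluctuations remain Gaussian for $p\le(1-\eps)\log N/\log\log N$. We construct a pattern in this class which has no non-degenerate limit, under any normalization, for $p\ge(1+\eps)\log N/\log\log N$. For Toeplitz, Hankel, symmetric circulant and reverse circulant matrices, including bands and anti-bands of width proportional to $N$, the threshold is $\log N$. For $p\to\infty$ with $p\le(1-\eps)\log N$, the standardized trace converges on the time scale $2/p$ to an Ornstein--Uhlenbeck process. For $p\sim\gamma\log N$ with $\gamma>1$, the fluctuations at a fixed time are stable of index $2/\gamma$.
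\end{abstract}

\maketitle

\section{Introduction}

Random Toeplitz, Hankel and circulant matrices are built from few independent variables, each repeated along a fixed pattern. Kumar, Maurya and Saha \cite{KMS24,KMS26} placed these matrices, together with their banded and block versions, in a single class. Let $N=N(n)$ increase to infinity and write $[N]=\{1,\dots,N\}$. Given a symmetric link function $L_n:[N]^2\to\Z^d$, a symmetric set $\Delta_n\subset[N]^2$ and independent processes $a_k(t)$, the \textit{time-dependent generalized patterned random matrix} is
\[
A_n(t)=\big(a_{L_n(i,j)}(t)\,\one_{\Delta_n}(i,j)\big)_{i,j=1}^N .
\]
Their condition on the link functions is the following.

\begin{assumption}\label{as:B}
There is $B<\infty$ such that, for all $n$, no value occurs more than $B$ times in a row of $L_n$.
\end{assumption}

The \textit{linear eigenvalue statistic} (LES) of $A_n(t)$ for the test function $x^p$ is $\Tr A_n(t)^p$. For Brownian or Ornstein--Uhlenbeck entries and fixed $p$, \cite[Theorem 2.11]{KMS26} states that
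\[
\kappa_p(t)=N^{-(p+1)/2}\big(\Tr A_n(t)^p-\E\Tr A_n(t)^p\big)
\]
converges as a process under Assumption \ref{as:B}, if certain circuit counts converge and the limiting moments are determinate. For even $p$ and the classical patterns, with bands or anti-bands of proportional width, the limit is Gaussian \cite[Corollary 2.12]{KMS26}.

We ask how far these results extend when $p=p_n$ grows. We work with patterns for which the normalization in $\kappa_p$ is non-degenerate, in the following sense. Let $\nu_k=\#\{(i,j)\in\Delta_n:L_n(i,j)=k\}$.

\begin{assumption}\label{as:V}
There is $c_0>0$ such that $\sum_k\nu_k^2\ge c_0N^3$ for all $n$.
\end{assumption}

For standard Gaussian entries $\Var\kappa_2=2N^{-3}\sum_k\nu_k^2$, so this says that $\Var\kappa_2$ stays away from zero. It excludes Wigner matrices, for which the central limit theorem holds up to $p=o(N^{2/3})$ \cite{SS}.

For Gaussian Toeplitz matrices, Chatterjee \cite[Theorem 4.5]{Cha} proved that the standardized trace is asymptotically normal if $p=o(\log N/\log\log N)$. Adhikari and Saha \cite{AS} obtained this range for Hankel and circulant-type matrices, and Rajasekaran \cite{Raj} for versions with correlated entries; for Hankel and reverse circulant patterns they take $p$ even. We know of no larger range, and no obstruction, for Toeplitz or Hankel matrices. Full circulant matrices are special, because their eigenvalues are essentially independent up to symmetry. For sums of large powers of independent variables, the passage from Gaussian to stable limits is known \cite{BKL,BBM,Bog}, and an Ornstein--Uhlenbeck limit appears in \cite{Kab}.

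In this article we find, for even $p$, the exact threshold both for the whole class and for the classical patterns. The two thresholds are different.
\begin{enumerate}[(i)]
\item Under Assumptions \ref{as:B} and \ref{as:V}, Gaussian fluctuations persist for $p\le(1-\eps)\log N/\log\log N$ (Theorem \ref{thm:general}). A pattern built from a non-abelian group shows that even the constant $1$ cannot be improved, whatever centering and scaling are used (Theorem \ref{thm:example}).
\item For the classical patterns with bands or anti-bands of proportional width, they persist for $p\le(1-\eps)\log N$ and fail for $p\ge(1+\eps)\log N$ (Theorem \ref{thm:classical}). When $p\sim\gamma\log N$ with $\gamma>1$, a different normalization gives a stable law (Theorem \ref{thm:stable}).
\end{enumerate}
The proofs use Chatterjee's second order Poincar\'e inequality, after a truncation of the test function. For the classical patterns we also use the idea of Sen and Vir\'ag \cite{SV} of embedding the matrix in a circulant one and localizing its large eigenvalues in frequency.

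\vskip2pt
\noindent\textbf{Outline of paper:} Section \ref{sec:prelim} contains the tools that we quote and the main results. Section \ref{sec:general} treats general link functions and Section \ref{sec:example} gives the example. Sections \ref{sec:classical} and \ref{sec:stable} treat the classical patterns.

\section{Preliminaries and main results}\label{sec:prelim}

Throughout, $p=p_n\ge2$ is even and $Z$ is a standard normal variable with distribution function $\Phi$. We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, and $\circ$ for the entrywise product. The entrywise modulus of a matrix $U$ is $\abs(U)$. Constants $c,C>0$ do not depend on $n$ or on the degree. ``With high probability'' means with probability tending to one.

\subsection{Random processes}
The \textit{standard Ornstein--Uhlenbeck (OU) process} is the continuous centered Gaussian process with covariance $e^{-|t-s|}$. From now on the $a_k$ are independent standard OU processes, and
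\[
\xi_n(t)=\frac{\Tr A_n(t)^p-\E\Tr A_n(t)^p}{\sqrt{\Var\Tr A_n(t)^p}} .
\]
This covers both kinds of entries in \cite{KMS26}. Other centered OU processes differ by a scaling of space and time. If $W$ is a Brownian motion, then $e^{-t}W(e^{2t})$ is a standard OU process. So the standardized trace for Brownian entries, read at time $e^{2t}$, is the process $\xi_n(t)$. Convergence and tightness of processes refer to $C[0,\infty)$.

Let $J=J_n$ be a random integer such that $\P(J=k)$ is the squared norm of the projection of $\xi_n(0)$ on the $k$-th Wiener chaos. Then $1\le J\le p$, and Mehler's formula gives
\begin{equation}\label{eq:cov}
\E[\xi_n(s)\xi_n(t)]=\E e^{-J|t-s|}.
\end{equation}
Thus $\tau_n=\E J$ is the rate at which $\xi_n$ starts to decorrelate.

\subsection{Gaussian and matrix inequalities}
Let $x$ be a standard Gaussian vector in a Euclidean space. A linear map $X$ from this space to Hermitian matrices is \textit{contractive} if $|X(h)|\le|h|$ for all $h$. We also write $X$ for $X(x)$. We use the following known facts.

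\begin{enumerate}[(F1)]
\item (Poincar\'e inequality.) If $X$ is contractive and $f\in C^1$, then
\[\Var\Tr f(X)\le\E|\nabla\Tr f(X)|^2\le\E\Tr f'(X)^2.\]
\item (\cite[Theorem 2.2]{Cha}.) If $G\in C^2$ and $\E G(x)^4<\infty$, the total variation distance from $G(x)$ to the normal law with the same mean and variance is at most $2\sqrt5\,(\E|\nabla G|^4\,\E\|\nabla^2G\|^4)^{1/4}/\Var G$.
\item Let $\varphi$ be a non-zero seminorm and $\psi(\lambda)=\Phi^{-1}(\P(\varphi(x)\le\lambda))$. Then $\psi$ is concave on $(0,\infty)$ \cite{Ehr}. By Gaussian isoperimetry, $\psi(\lambda+t)\ge\psi(\lambda)+t/\Lip\varphi$ for $t\ge0$. Hence
\[\|\varphi(x)\|_{L^r}\le2\E\varphi(x)+\Lip\varphi\,\|Z\|_{L^r},\qquad r\ge1.\]
\item (\cite[Chapter 4]{Tro}.) A centered Gaussian Hermitian matrix $X$ of size $d$ satisfies $\E\|X\|\le(2\|\E X^2\|\log 2d)^{1/2}$.
\item (\cite{McC}.) For Hermitian $U,U'$ and even $p$,
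\[\Tr(U+U')^p+\Tr(U-U')^p\ge2\Tr U^p+2\Tr U'^p.\]
\item (Berger's inequality, see \cite{Pea}.) The numerical radius $\nr(U)=\max_{|u|=1}|\langle u,Uu\rangle|$ of a complex matrix satisfies $\nr(U^k)\le\nr(U)^k$.
\end{enumerate}

\subsection{Main results}
In the following statements $\eps>0$ is arbitrary and fixed, and $p$ is even.

\begin{theorem}\label{thm:general}
Suppose that Assumptions \ref{as:B} and \ref{as:V} hold.
\begin{enumerate}[(a)]
\item If $p\le(1-\eps)\log N/\log\log N$, then $\xi_n(0)\to Z$ in total variation. The processes $\{\xi_n(t/\tau_n);t\ge0\}$ are tight, and every limit point is a centered stationary Gaussian process of variance one.
\item There is $C_0=C_0(B,c_0)$ such that $\xi_n(0)\to0$ in probability if $p\ge C_0\log N$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:example}
There are link functions, with $\Delta_n=[N]^2$, which satisfy Assumption \ref{as:B} with $B=2$ and Assumption \ref{as:V}, and have the following property. If $p\ge(1+\eps)\log N/\log\log N$, then there are no constants $\mu_n\in\R$, $\beta_n>0$ for which $(\Tr A_n(0)^p-\mu_n)/\beta_n$ converges to a non-degenerate law.
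\end{theorem}

\begin{definition}
We call $\{A_n\}$ \textit{classical} if the following two conditions hold.
\begin{enumerate}[(i)]
\item $L_n(i,j)$ is the Toeplitz link $|i-j|$, the Hankel link $i+j$, the symmetric circulant link $\min(|i-j|,N-|i-j|)$ or the reverse circulant link $i+j\bmod N$.
\item $\Delta_n$ is the intersection of $[N]^2$ with a convex subset of $\R^2$, and $\liminf\#\Delta_n/N^2>0$.
\end{enumerate}
\end{definition}

This includes the full matrices and all banded and anti-banded matrices of \cite[Corollary 2.12]{KMS26}. Classical sequences satisfy both assumptions for large $n$.

\begin{theorem}\label{thm:classical}
Let $\{A_n\}$ be classical.
\begin{enumerate}[(a)]
\item If $p\le(1-\eps)\log N$, then $\xi_n(0)\to Z$ in total variation. If also $p\to\infty$, then $\{\xi_n(2t/p);t\ge0\}$ converges in distribution to the standard OU process.
\item If $p\ge(1+\eps)\log N$, then $\xi_n(0)\to0$ in probability.
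\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:stable}
Let $\{A_n\}$ be classical and $p/\log N\to\gamma\in(1,\infty)$. Then there are $\mu_n\in\R$ and $\beta_n>0$ such that $(\Tr A_n(0)^p-\mu_n)/\beta_n$ converges to a stable law of index $2/\gamma$, totally skewed to the right.
\end{theorem}

By the convergence of types theorem, no normalization gives a non-degenerate Gaussian limit in the setting of Theorem \ref{thm:stable}.

\begin{remark}
By Theorems \ref{thm:general}(b) and \ref{thm:classical}(a), the classical patterns attain the largest order of growth that is possible in the class. We do not know whether $C_0$ can be replaced by $1+\eps$. Odd degrees and the critical windows are not treated here.
\end{remark}

\section{Proof of Theorem \ref{thm:general}: general link functions}\label{sec:general}

\subsection{Proof idea}
Moments cannot locate the threshold. Already for a sum of $N$ independent copies of $Z^p$, the standardized fourth moment diverges when $4^p/N\to\infty$, well before $p=\log N$. We use instead the following criterion, which serves on both sides of the threshold.

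Let $X=X_n$ be contractive, and suppose that $X(x(t))$ is a constant multiple of $A_n(t)$, possibly padded with zeros. Here $x(t)$ has independent standard OU coordinates. Put $F=\Tr X^p$ and $V=\Var F$.

\begin{proposition}\label{pro:crit}
Suppose that integers $q=q_n\ge1$ and numbers $\Lambda=\Lambda_n\ge1$ satisfy
\begin{equation}\label{eq:crit}
\E\Tr X^{2q}=o(\Lambda^{2q})\qquad\text{and}\qquad p^6\Lambda^{2p}=o(V).
\end{equation}
If $p\le q$, the conclusions of Theorem \ref{thm:general}(a) hold. If $p>q$, then $\xi_n(0)\to0$ in probability.
\end{proposition}

The first condition implies that $\|X\|\le\Lambda$ with high probability. Suppose first that $p>q$. Let $f$ be even, with $f(0)=0$ and $f'(y)=p\min(y,\Lambda)^{p-1}$ for $y\ge0$. Then $f'(y)^2\le p^2\Lambda^{2p-2-2q}y^{2q}$, so (F1) gives
\begin{equation}\label{eq:low}
\Var\Tr f(X)\le p^2\Lambda^{2p-2-2q}\,\E\Tr X^{2q}.
\end{equation}
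This is $o(V)$, and $F=\Tr f(X)$ with high probability. So $\xi_n(0)-c_n\to0$ in probability for some constants $c_n$. Since $\xi_n(0)$ is centered and bounded in $L^2$, we get $c_n\to0$. The next two subsections treat the case $p\le q$.

\subsection{Finite dimensional convergence}
Define $f$ by $f(0)=f'(0)=0$ and $f''(y)=p(p-1)\min(|y|,\Lambda)^{p-2}$, and put $G=\Tr f(X)$. Again $F=G$ with high probability. The derivative of $y^p-f(y)$ has square at most
\[p^2y^{2p-2}\one(|y|>\Lambda)\le p^2\Lambda^{2p-2-2q}y^{2q}.\]
By (F1), both $\E|\nabla(F-G)|^2$ and $\Var(F-G)$ are $o(V)$. As $F-G$ vanishes with high probability, also $\E(F-G)=o(\sqrt V)$.

Let $\lambda_i,u_i$ be the eigenvalues and eigenvectors of $X$. The function $G$ is $C^2$, and
\[
\langle h,\nabla^2G\,h\rangle=\sum_{i,j}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\,|\langle u_i,X(h)u_j\rangle|^2 ,
\]
where the quotient is $f''(\lambda_i)$ if $\lambda_i=\lambda_j$. Hence $\|\nabla^2G\|\le p^2\Lambda^p=o(\sqrt V/p)$ everywhere. This also bounds the Lipschitz constant of $|\nabla G|$. Since $\E|\nabla F|^2=\tau_nV$, Gaussian concentration yields
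\begin{equation}\label{eq:grad}
\frac{|\nabla G|}{\sqrt{\tau_nV}}\to1\ \text{ in }L^4,\qquad \frac{|\nabla F|^2}{\tau_nV}\to1\ \text{ in }L^1 .
\end{equation}
As $\tau_n\le p$, the bound in (F2) tends to zero. Therefore $\xi_n(0)\to Z$ in total variation.

Now fix times $t_1,\dots,t_r$ and reals $b_1,\dots,b_r$. We can write $x(t_j/\tau_n)=O_jy$, with a standard Gaussian vector $y$ and $O_jO_j^T=I$. The function $\sum_jb_jG(O_jy)$ obeys the same gradient and Hessian upper bounds as $G$, up to the factor $\sum|b_j|$. Pass to a subsequence on which its variance divided by $V$ converges. If the limit is positive, (F2) gives asymptotic normality; if it is zero, the normalized sum tends to zero. So all finite dimensional limit points of $\xi_n(\cdot/\tau_n)$ are centered Gaussian, and their covariances are the limits of the covariances.

\subsection{Tightness}
We use the forward-backward decomposition of Lyons and Zheng \cite{LZ}. Fix $T>0$. Let $M$ be the martingale part of $\xi_n(t/\tau_n)$, and $\widehat M$ that of $\xi_n((T-t)/\tau_n)$ in the reversed filtration. Since $x(\cdot)$ is reversible, $M$ and $\widehat M$ have the same law. Subtracting the two It\^o formulas cancels the drift:
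\[
\xi_n(t/\tau_n)-\xi_n(0)=\tfrac12M_t-\tfrac12\big(\widehat M_T-\widehat M_{T-t}\big),\qquad0\le t\le T.
\]
By \eqref{eq:grad} and stationarity,
\[\langle M\rangle_t=\frac2{\tau_nV}\int_0^t|\nabla F(x(s/\tau_n))|^2\,ds\to2t\quad\text{in }L^1.\]
So the continuous martingales $M$ and $\widehat M$ converge in law to $\sqrt2$ times a Brownian motion. In particular they are tight. This proves Proposition \ref{pro:crit}.

\subsection{Lower bounds for the variance}

\begin{lemma}\label{lem:var}
Let $h_1,\dots,h_K$ be unit vectors with $\|X(h_k)\|\ge\sigma_0$ and $\sum_l\langle h_k,h_l\rangle^2\le\Gamma$ for every $k$. Then
\[V\ge c\,\frac{K}{\Gamma\sqrt p}\Big(\frac{2p\sigma_0^2}{e}\Big)^p ,\]
where $c$ is an absolute constant.
\end{lemma}

\begin{proof}
For $z\ge2$ put $\Psi=\sum_k\one(|\langle h_k,x\rangle|>z)$. The Hermite expansion of an even function has no linear term. So Mehler's formula gives
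\begin{equation}\label{eq:Psi}
\Var\Psi\le\Gamma K\,\P(|Z|>z)=\Gamma\,\E\Psi .
\end{equation}
The function $g(y)=\E[F\mid\langle h_k,x\rangle=y]$ is even and convex. By (F5), $g(z)-g(0)\ge(\sigma_0z)^p$. By convexity, $g(z)-g(1)\ge\frac12(\sigma_0z)^p$. If $Z'$ is an independent copy of $Z$, then
\[
\Cov\big(g(Z),\one(|Z|>z)\big)=\E\big[(g(Z)-g(Z'))\one(|Z|>z\ge|Z'|)\big]\ge\tfrac13(\sigma_0z)^p\,\P(|Z|>z),
\]
where we kept only the event $|Z'|\le1$. Summing over $k$, we get
\[V\ge\frac{\Cov(F,\Psi)^2}{\Var\Psi}\ge\frac{(\sigma_0z)^{2p}\,\E\Psi}{9\Gamma}.\]
Take $z=\sqrt{2p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Since $\nu_k\le BN$, the map $X=A_n/\sqrt{BN}$ is contractive. In Wick's formula for $\E\Tr A_n^{2q}$, each pairing admits at most $N^{q+1}B^q$ circuits. So $\E\Tr X^{2q}\le N(2q)^q$. The first condition of \eqref{eq:crit} therefore holds with $q=\lceil\log N\rceil$ and $\Lambda^2=2e^2q$.

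Let $\cH=\{k:\nu_k\ge c_0N/2\}$. From $\sum\nu_k\le N^2$ and Assumption \ref{as:V},
\[\#\cH\le 2N/c_0,\qquad\sum_{k\in\cH}\nu_k\ge c_0N^2/(2B).\]

(a) Let $X_\cH$ be $X$ with the variables outside $\cH$ set to zero. The polynomial $F$ has non-negative coefficients. Integration by parts and Jensen's inequality give
\[
\Cov\Big(F,\sum_{k\in\cH}x_k^2\Big)=\E\sum_{k\in\cH}x_k\partial_kF\ge p\,\E\Tr X_\cH^p\ge N\big(N^{-1}\E\Tr X_\cH^2\big)^{p/2}\ge Nc^p .
\]
By Cauchy--Schwarz, $V\ge Nc^p$ with a new $c$. So $p^6\Lambda^{2p}/V\le(C\log N)^p/N\le N^{-\eps+o(1)}$, and Proposition \ref{pro:crit} applies.

(b) Let $h=\one_\cH/\sqrt{\#\cH}$. Testing $X(h)$ on the constant unit vector gives $\|X(h)\|\ge c$. Lemma \ref{lem:var} with $K=1$ gives $V\ge(cp)^p$. If $C_0$ is large, then $p>q$ and \eqref{eq:crit} holds.
\end{proof}

\section{Proof of Theorem \ref{thm:example}: a non-abelian pattern}\label{sec:example}

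We use a random convolution operator on a finite group; see \cite{Ada} for the spectra of such operators. The group is chosen so that all eigenvalues are bounded, apart from a small number of nearly independent Gaussian ones.

\subsection{The construction}
Let $r$ run through the large primes with $r\equiv3\pmod4$. The non-zero squares in $\mathbb F_r$ form a group $\mathbb H$ of odd order $K=(r-1)/2$. Put $d=\lceil(\log\log K)^2\rceil$ and
\[\mathbb G=\mathbb F_r^d\rtimes\mathbb H,\qquad N=\#\mathbb G=r^dK,\]
where $\mathbb H$ acts by scalar multiplication. Index rows and columns by $\mathbb G$ and let
\[L(g,g')=\{g^{-1}g',\,g'^{-1}g\},\]
with these sets numbered by integers in any way. Assumption \ref{as:B} holds with $B=2$. As $N$ is odd, $(N-1)/2$ labels have $\nu_k=2N$, so Assumption \ref{as:V} holds too. We have $\log N\sim d\log K$. Hence, for $p$ as in the theorem,
\begin{equation}\label{eq:pK}
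\log\log N\sim\log\log K,\qquad p/\log K\to\infty .
\end{equation}

The matrix $X=A_n(0)/\sqrt N$ is the image of $N^{-1/2}\sum_gx_{\{g,g^{-1}\}}\,g$ in the regular representation. Write $\rho(X)$ for its image in an irreducible unitary representation $\rho$. The group $\mathbb H$ acts freely on the non-trivial characters of $\mathbb F_r^d$. So $\mathbb G$ has $K$ representations of dimension one, and all its other irreducible representations have dimension $K$. Split $\Tr X^p=F_1+F_2$ accordingly.

\subsection{The representations of dimension $K$}
For such $\rho$ and a unit vector $u$, Schur orthogonality gives
\[\Var\langle u,\rho(X)u\rangle\le\frac2N\sum_g|\langle u,\rho(g)u\rangle|^2=\frac2K.\]
The unit sphere of $\mathbb C^K$ has a $\frac14$-net with at most $81^K$ points. Therefore
\[\P(\|\rho(X)\|>10)\le2\cdot81^Ke^{-25K/4}\le2e^{-K}.\]
Since $Ne^{-K}\to0$, with high probability $F_2$ does not change if $y^p$ is replaced by $\min(|y|,10)^p$. After this replacement it is a Lipschitz function of $x$, with constant at most $\sqrt{2N}p10^{p}$. So, for some constants $c_n$,
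\begin{equation}\label{eq:F2}
F_2=c_n+O_\P(\sqrt N\,p\,10^p).
\end{equation}

\subsection{The representations of dimension one}
For characters $\chi,\chi'$ of dimension one, the eigenvalues $\lambda_\chi=\chi(X)$ satisfy
\[\E\lambda_\chi\lambda_{\chi'}=\one(\chi'=\chi)+\one(\chi'=\bar\chi)-1/N .\]
Put $y_\chi=\lambda_\chi+Z/\sqrt N$, with $Z$ independent of $x$. The trivial character gives a variable of variance $2$. The other $y_\chi$ are $K'=(K-1)/2$ independent standard normal variables, each appearing twice.

Define $b$ by $K'\P(|Z|>b)=1$, so that $b^2\sim2\log K$. Let $\lambda_*=\max|\lambda_\chi|$. Then $b(\lambda_*-b)$ converges to the Gumbel law. The expected number of $\chi$ with $|y_\chi|>b$ is bounded, and
\[K'\,\E\big[e^{2b(|Z|-b)};|Z|\le b\big]\le K'e^{-b^2/2}/b=O(1).\]
By \eqref{eq:pK}, $p/\lambda_*\ge2b$ with high probability. On this event
\[1\le F_1/\lambda_*^p\le\sum_\chi e^{-2b(\lambda_*-|\lambda_\chi|)}=O_\P(1).\]
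It follows that $(b^2/p)(\log F_1-p\log b)$ converges to the Gumbel law. This law is continuous and $b^2/p\to0$. So, for every fixed $C$,
\begin{equation}\label{eq:spread}
\sup_{t\in\R}\P(|\log F_1-t|\le C)\to0 .
\end{equation}

\subsection{Conclusion}
With high probability $F_1\ge(\log K)^{p/2}$. By \eqref{eq:pK},
\[\log\frac{(\log K)^{p/2}}{p\,10^p}=(1-o(1))\frac p2\log\log N\ge\frac{1+\eps-o(1)}2\log N .\]
So \eqref{eq:F2} gives $\Tr X^p=c_n+F_1(1+o_\P(1))$. Let $X'$ be an independent copy of $X$. By \eqref{eq:spread}, $|\log(F_1/F_1')|\to\infty$ in probability, and thus
\[|\Tr X^p-\Tr X'^p|=(1+o_\P(1))\max(F_1,F_1').\]
Suppose that $(\Tr X^p-\mu_n)/\beta_n$ converges in law to $Y$, and let $Y'$ be an independent copy of $Y$. The last display and \eqref{eq:spread} show that $\P(C^{-1}<|Y-Y'|<C)=0$ for every $C$. Hence $Y$ is constant. \qed

\section{Proof of Theorem \ref{thm:classical}: classical patterns}\label{sec:classical}

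To apply Proposition \ref{pro:crit} up to the threshold, we need a lower bound for $V$ and an upper bound for $\E\Tr X^{2q}$ with the same exponential rate. Both are expressed through one number $\sigma$, whose value is never needed.

\subsection{Masked circulants}
Let $m=N$ for the circulant links and $m=2N$ for the Toeplitz and Hankel links. Put $\ell=\log m$. Partition $\Z_m^2$ into \textit{classes}. These are the sets $\{i-j=\pm t\}$ for the Toeplitz and symmetric circulant links (type T), and the sets $\{i+j=t\}$ for the other two (type H). There are at most $m$ classes, and each is a disjoint union of one or two graphs of permutations.

Let $\cS$ be the space of real matrices that are constant on classes, with the Hilbert--Schmidt inner product. Let $x$ be a standard Gaussian vector in $\cS$. Then $A_n(0)$, padded with zeros, can be realized as a constant multiple of
\[X=w\circ x .\]
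Here $w=\one_{\Delta_n}$, except that in type T we multiply $w$ by $2^{-1/2}$ on the one or two classes of size $m$. The map $X$ is contractive, and the same identification holds for the processes. For any symmetric $v$ with entries bounded by a constant, summing over the classes gives
\begin{equation}\label{eq:sq}
\|\E(v\circ x)^2\|\le C .
\end{equation}

Let $\Pi$ be the orthogonal projection on $\cS$, which averages over classes. For real symmetric $v$ define the seminorm
\[s(v)=\max_{S\in\cS,\,|S|=1}\|v\circ S\|=\max_{u\in\R^m,\,|u|=1}|\Pi(v\circ uu^T)| ,\qquad\text{and put}\quad\sigma=\frac{s(w)}{\sqrt2}.\]
Taking $S$ constant shows that $c\le\sigma\le1$. Write $\|v\|_\infty=\max|v_{ij}|$. By Cauchy--Schwarz, the entries of $\Pi(v\circ uu^T)$ are at most $\|v\|_\infty/m$ in modulus. Pairing this matrix with $v\circ uu^T$ gives
\begin{equation}\label{eq:scont}
s(v)^2\le\|v\|_\infty|v|/m .
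\end{equation}

Write $e(t)=e^{2\pi\mathrm it/m}$, and let $|j|$ be the distance from $j\in\Z_m$ to $0$. We say that $v$ has \textit{degree $R$} if it is a linear combination of the matrices $(e(ai+bj))_{i,j}$ with $|a|,|b|\le R$.

\begin{lemma}\label{lem:mask}
For $1\le R\le m/2$ there are symmetric matrices $w_R,w_R^+$ of degree $R$ such that, entrywise, $0\le w_R\le1$ and $\max(w,w_{R'})\le w_R^+\le5$ for all $R\le R'\le m/2$. Moreover,
\[|w_R-w|\le CmR^{-1/4},\qquad s(w_R^+)\le s(w)+CR^{-1/8}.\]
\end{lemma}

\begin{proof}
Let $v_R$ be the convolution of $v$, in both variables, with the Fej\'er probability kernel $(mR)^{-1}|\sum_{k=0}^{R-1}e(ka)|^2$ on $\Z_m$. This kernel is at most $m/(4R|a|^2)$. Put $\delta=R^{-1/2}$. For $R'\ge R$, the product kernel of order $R'$ therefore has mass at most $2\delta$ outside the sup-norm ball of radius $\delta m$.

Let $w^{[\delta]}$ be the maximum of $w$ over the ball of radius $\delta m$ around each point, and set $w_R^+=(w^{[2\delta]})_R+4\delta$. Then
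\[w_R^+\ge w^{[\delta]}+2\delta\ge\max(w,w_{R'}).\]
A convex subset of $[1,N]^2$ has perimeter at most $4N$. So $w$ is constant on the ball of radius $3\delta m$ around all but $C\delta m^2$ points. Where it is constant, $w_R$ and $w_R^+$ differ from $w$ by at most $6\delta$. Hence $|w_R-w|^2$ and $|w_R^+-w|^2$ are at most $C\delta m^2$. Now apply \eqref{eq:scont} to $w_R^+-w$.
\end{proof}

Let $\mathbf f_j=m^{-1/2}(e(ji))_{i\in\Z_m}$ be the Fourier basis. Let $\chi_k(i,j)$ be $e(k(i-j))$ in type T and $e(k(i+j))$ in type H. Then $\cS$ is the orthogonal sum of the spaces $\cS_k=\cS\cap\spn(\chi_k,\chi_{-k})$, $0\le k\le m/2$. The components $x_k$ of $x$ in these spaces are independent.

\begin{lemma}\label{lem:fourier}
Let $v$ be symmetric, entrywise non-negative and of degree $R$.
\begin{enumerate}[(a)]
\item If $S\in\cS_k$, then $\langle\mathbf f_j,(v\circ S)\mathbf f_{j'}\rangle=0$ unless $|j|$ and $|j'|$ both lie in $[k-R,k+R]$.
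\item If $S\in\bigoplus_{R<k<m/2-R}\cS_k$, then $\|v\circ S\|\le s(v)|S|/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\hat v(a,b)$ are the coefficients of $v$, then
\begin{equation}\label{eq:fourier}
v\circ\chi_k=m\sum_{|a|,|b|\le R}\hat v(a,b)\,\mathbf f_{k+a}\mathbf f_{\pm k-b}^{\,*},
\end{equation}
with the sign $+$ in type T and $-$ in type H. This gives (a).

For (b), write $S=S_++\overline{S_+}$, where $S_+$ is a combination of the $\chi_k$ with $R<k<m/2-R$. Then $|S_+|=|S|/\sqrt2$. Also $\abs(S_+)\in\cS$; in type T this holds because the coefficients of $S_+$ are real. By \eqref{eq:fourier}, $v\circ S_+$ and its complex conjugate have orthogonal ranges, and so do their adjoints. Hence
\[\|v\circ S\|=\|v\circ S_+\|\le\|v\circ\abs(S_+)\|\le s(v)|S_+|.\qedhere\]
\end{proof}

\subsection{The lower bound}
For an integer $q\ge2$ put
\[M_q=m\,(2q\sigma^2/e)^q .\]

\begin{lemma}\label{lem:lower}
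For large $n$ and every even $p$, $V\ge cp^{-1/2}e^{-Cp/\sqrt m}M_p$. Also $\|X\|\ge\sigma\sqrt{2\ell-3\log\ell}$ with high probability.
\end{lemma}

\begin{proof}
Choose a unit vector $u$ such that $S_*=\Pi(w\circ uu^T)/s(w)$ has norm one. The entries of $S_*$ are $O(1/m)$. For $k\in\Z_m$ let $S_k=\sqrt2\,(\re\chi_k)\circ S_*\in\cS$. The matrix $(\re\chi_k)\circ uu^T$ has trace norm at most one. So, for all $S\in\cS$,
\begin{equation}\label{eq:dir}
\|w\circ S\|\ge|\langle(\re\chi_k)\circ uu^T,w\circ S\rangle|=\sigma|\langle S_k,S\rangle| .
\end{equation}
Let $\zeta(k)=\langle S_*\circ S_*,\re\chi_k\rangle$. Then $\zeta(0)=1$ and $\langle S_k,S_l\rangle=\zeta(k-l)+\zeta(k+l)$. By Bessel's inequality,
\[\sum_k\zeta(k)^2\le m^2|S_*\circ S_*|^2\le C.\]
Hence at least $m/2$ values of $k$ have $|S_k|^2=1+\zeta(2k)=1+O(m^{-1/2})$. For these $k$, the vectors $h_k=S_k/|S_k|$ satisfy the hypothesis of Lemma \ref{lem:var} with $\Gamma\le C$ and $\sigma_0=\sigma(1-Cm^{-1/2})$. This gives the first claim.

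Now take $z^2=2\ell-2\log\ell$ in \eqref{eq:Psi}. Then $\E\Psi\ge c\sqrt\ell$, so $\Psi>0$ with high probability. On this event \eqref{eq:dir} gives $\|X\|\ge\sigma_0z$.
\end{proof}

\subsection{The upper bounds}

\begin{proposition}\label{pro:upper}
Let $2\le q\le\ell$ and $R=q^4$. Let $v$ be symmetric with $0\le v\le w_R^+$ entrywise, and put $U=v\circ x$. For large $n$ the following hold.
\begin{enumerate}[(a)]
\item $\E\Tr U^{2q}\le e^{Cq^{2/3}}M_q$.
\item $\E\Tr[U^{2q}(v'\circ x)^2]\le e^{Cq^{2/3}}M_q\,|v'|^2/m^2$ for every real symmetric $v'$.
\item If $V_k$ is the squared norm of the $k$-th chaos component of $\Tr U^q$, then
\[\sum_{k\ge1}V_k\rho^k\le e^{Cq^{2/3}}M_q\Big(\frac{1+\rho}2\Big)^q,\qquad\tfrac12\le\rho\le2 .\]
\end{enumerate}
\end{proposition}

\begin{proof}
Use the coordinates of $x$ given by the classes. Every monomial in them has a non-negative Hermite expansion. So the three left sides are polynomials with non-negative coefficients in the entries of $v$ and $v'$. We may therefore assume that $v=w_R^+$.

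Let $Q_j$ be the projection on the span of the $\mathbf f_{j'}$ with $\big||j'|-|j|\big|\le2qR$. Put $U_j=Q_jUQ_j$ and $\varphi_j=\|U_j\|$. By Lemma \ref{lem:fourier}(a), one application of $U$ changes $|j|$ by at most $2R$. Hence
\begin{equation}\label{eq:local}
\langle\mathbf f_j,U^k\mathbf f_j\rangle=\langle\mathbf f_j,U_j^k\mathbf f_j\rangle\qquad(k\le2q).
\end{equation}
Also, $U_j$ depends only on the $x_k$ with $\big|k-|j|\big|\le3qR$. As $Q_j$ has rank $O(q^5)$, (F4) and \eqref{eq:sq} give $\E\varphi_j\le C\sqrt{\log q}$.

Put $\sigma_j=\sigma$ if $4qR<|j|<m/2-4qR$, and $\sigma_j=\sqrt2\sigma$ for the other $O(q^5)$ values of $j$. By Lemmas \ref{lem:mask} and \ref{lem:fourier}(b), $\Lip\varphi_j\le\sigma_j+Cq^{-1/2}$. Since $2^q\le m$,
\begin{equation}\label{eq:sumj}
\sum_j(2q\sigma_j^2/e)^q\le Cq^5M_q .
\end{equation}
Finally, (F3) and $\E Z^{2k}\le2(2k/e)^k$ give the following. If $\sigma'\ge c$, and a seminorm $\varphi$ has $\E\varphi\le C\sqrt{\log q}$ and $\Lip\varphi\le\sigma'+Cq^{-1/2}$, then
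\begin{equation}\label{eq:mom}
\E\varphi^{2q}\le\|\varphi\|_{L^{2q+2}}^{2q}\le e^{Cq^{2/3}}(2q\sigma'^2/e)^q .
\end{equation}

(a) By \eqref{eq:local}, $\Tr U^{2q}\le\sum_j\varphi_j^{2q}$. Apply \eqref{eq:mom} and \eqref{eq:sumj}.

(b) In the Fourier basis, $U^{2q}$ is positive semidefinite and has at most $Cq^5$ non-zero entries in each row. So, as a quadratic form, it is at most $Cq^5$ times its diagonal. With $D=v'\circ x$ we get
\[\Tr(U^{2q}D^2)\le Cq^5\sum_j\varphi_j^{2q}\,|D\mathbf f_j|^2 .\]
A class has at least $m$ elements and meets each row at most twice, so $\E|D\mathbf f_j|^2\le2|v'|^2/m^2$. The Lipschitz constant of a seminorm is at most its Gaussian $L^2$ norm. Thus (F3) gives $\big\||D\mathbf f_j|\big\|_{L^{2q+2}}^2\le Cq|v'|^2/m^2$. Now use H\"older's inequality, \eqref{eq:mom} and \eqref{eq:sumj}.

(c) Write $\Tr U^q=\sum_jP_j$ with $P_j=\langle\mathbf f_j,U_j^q\mathbf f_j\rangle$, and let $P_j^{(k)}$ be the $k$-th chaos component of $P_j$. If $\big||j|-|j'|\big|>6qR$, then $P_j$ and $P_{j'}$ depend on disjoint sets of components of $x$. Therefore
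\[V_k\le Cq^5\sum_j\|P_j^{(k)}\|_{L^2}^2\qquad(k\ge1).\]
Extend $U_j$ and $P_j$ polynomially to the complexification of $\cS$. Let $y,y',z_1,z_2$ be independent copies of $x$, and let $z=(z_1+\mathrm iz_2)/\sqrt2$. The Hermite polynomials satisfy $\E_yH_\alpha(z+y)=z^\alpha$, and the $z^\alpha$ are orthogonal with $\E|z^\alpha|^2=\alpha!$. This is the Segal--Bargmann isometry. Together with (F6) it gives
\[
\sum_{k\ge0}\rho^k\|P_j^{(k)}\|_{L^2}^2=\E\Big[P_j(\sqrt\rho\,z+y)\overline{P_j(\sqrt\rho\,z+y')}\Big]\le\E\varphi^{2q},
\]
where
\[\varphi=\tfrac12\nr\big(U_j(\sqrt\rho\,z+y)\big)+\tfrac12\nr\big(U_j(\sqrt\rho\,z+y')\big).\]
This is a seminorm of $(y,y',z_1,z_2)$ with mean at most $C\sqrt{\log q}$.

For a complex unit vector $u$, the form $S\mapsto\langle u,U_j(S)u\rangle$ is real on $\cS$. So it equals the bilinear product $h\cdot S$ for some real $h\in\cS$ with $|h|\le\Lip\varphi_j$. Hence $\varphi$ is a supremum of linear forms
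\[\tfrac12\re\big[e^{\mathrm i\theta}h\cdot(\sqrt\rho\,z+y)+e^{\mathrm i\theta'}h'\cdot(\sqrt\rho\,z+y')\big].\]
The variance of each is at most
\[\frac14\Big(\frac\rho2(|h|+|h'|)^2+|h|^2+|h'|^2\Big)\le\frac{1+\rho}2(\Lip\varphi_j)^2 .\]
Apply \eqref{eq:mom} with $\sigma'^2=\sigma_j^2(1+\rho)/2$, and then \eqref{eq:sumj}.
\end{proof}

\subsection{The threshold and the limiting process}
Take $q=\lfloor\ell\rfloor$ and $\Lambda^2=2\sigma^2\ell(1+\ell^{-1/4})$. By Proposition \ref{pro:upper}(a),
\[\Lambda^{-2q}\,\E\Tr X^{2q}\le e^{C\ell^{2/3}}(1+\ell^{-1/4})^{-q}\to0 .\]
With $\gamma_n=p/\ell$, Lemma \ref{lem:lower} gives
\[\log\frac V{p^6\Lambda^{2p}}\ge\ell\,(1-\gamma_n+\gamma_n\log\gamma_n)-o(\ell+p).\]
If $|\gamma_n-1|\ge\eps/2$, the bracket is at least $c_\eps(1+\gamma_n)$, so \eqref{eq:crit} holds. Proposition \ref{pro:crit} now gives part (b) of the theorem. In part (a) it gives the total variation limit, tightness of $\xi_n(\cdot/\tau_n)$, and Gaussianity of its limit points.

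Suppose in part (a) that $p\to\infty$. Proposition \ref{pro:upper}(c) with $q=p$, together with Lemma \ref{lem:lower}, gives
\[\E\rho^J\le e^{Cp^{2/3}}\Big(\frac{1+\rho}2\Big)^p,\qquad\tfrac12\le\rho\le2 .\]
Chernoff's bound, on both sides of $\rho=1$, shows that $J/p\to\frac12$ in probability. As $J\le p$, we get $\tau_n\sim p/2$. By \eqref{eq:cov}, the covariance of $\xi_n(2t/p)$ tends to $e^{-|t-s|}$. This identifies the limit. \qed

\section{Proof of Theorem \ref{thm:stable}: stable limits}\label{sec:stable}

We keep the notation of Section \ref{sec:classical}. We first replace the large eigenvalues of $X$ by those of a direct sum of independent blocks. Concavity then yields the tail of one block, without any description of its eigenvalues. Put
\[q=\lfloor\ell\rfloor,\qquad\omega=\ell^{3/4},\qquad\Lambda^2=2\sigma^2(\ell-\omega),\qquad R=\lceil\exp(\ell^{5/6})\rceil,\qquad X_R=w_R\circ x .\]
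Both $w$ and $w_R$ are at most $w_{q^4}^+$. So Proposition \ref{pro:upper} and Lemma \ref{lem:mask} give, for $U\in\{X,X_R\}$ and large $n$,
\begin{equation}\label{eq:edge}
\Lambda^{-2q}\,\E\Tr U^{2q}\le e^{\omega+o(\omega)},\qquad\Lambda^{-2q}\,\E\Tr[U^{2q}(X-X_R)^2]\le e^{2\omega}R^{-1/2}.
\end{equation}

\subsection{Independent blocks}
For an offset $\theta\in\{0,\dots,R^2-1\}$ and $\alpha\in\Z$, let
\[I_\alpha=[\theta+\alpha R^2+2R,\ \theta+(\alpha+1)R^2-2R].\]
Let $Y_\alpha$ be the compression of $X_R$ to the span of the $\mathbf f_j$ with $|j|\in I_\alpha$. The $R$-neighborhoods of the $I_\alpha$ are disjoint. So the $Y_\alpha$ are independent, by Lemma \ref{lem:fourier}(a). By (F4) and \eqref{eq:sq},
\begin{equation}\label{eq:block}
\E\|Y_\alpha\|\le C\sqrt{\log R}=o(\sqrt\ell).
\end{equation}

Call $\alpha$ \textit{regular} if $I_\alpha\subset(2R,m/2-2R)$. The coefficients of $\chi_k$ in $x$, for $0<k<m/2$, are independent and identically distributed. By \eqref{eq:fourier}, the regular blocks therefore have the same law, up to a translation of their indices. Their number $K$ satisfies $\log K\sim\ell$, and at most four other blocks are non-empty. Let $Y$ be the sum of the regular blocks. For Hermitian $U$ with eigenvalues $\lambda_i$, put $T_\lambda(U)=\sum_i(|\lambda_i|-\lambda)_+$.

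\begin{lemma}\label{lem:decouple}
There is a deterministic offset such that, with high probability,
\[\sup_{\lambda\ge\Lambda}|T_\lambda(X)-T_\lambda(Y)|\le R^{-1/5}.\]
\end{lemma}

\begin{proof}
The function $T_\lambda$ is convex. If $U$ has eigenvectors $u_i$, then $\sum_{|\lambda_i|>\lambda}\operatorname{sgn}(\lambda_i)u_iu_i^*$ is a subgradient at $U$. So for Hermitian $U'$ and all $\lambda\ge\Lambda$,
\begin{equation}\label{eq:sub}
T_\lambda(U)-T_\lambda(U')\le\Lambda^{-2q}\sum_i\lambda_i^{2q}\,|\langle u_i,(U-U')u_i\rangle| .
\end{equation}
The right side does not depend on $\lambda$. Take $\{U,U'\}=\{X,X_R\}$, in either order. By Cauchy--Schwarz and \eqref{eq:edge}, the right side has mean at most $e^{2\omega}R^{-1/4}=o(R^{-1/5})$.

Next let $Y'=\sum_\alpha Y_\alpha$, including the irregular blocks. A block diagonal part of a matrix is an average of its unitary conjugates, and $Y'$ is such a part of $X_R$ with one block deleted. Hence $T_\lambda(Y')\le T_\lambda(X_R)$ and $\|Y'\|\le\|X_R\|$.

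For the reverse bound, let $Q$ be the projection on the span of the $\mathbf f_j$ with $|j|$ within $4R$ of $\theta+R^2\Z$. Lemma \ref{lem:fourier}(a) shows that $X_R-Y'=Q(X_R-Y')Q$. So \eqref{eq:sub} gives
\[T_\lambda(X_R)-T_\lambda(Y')\le2\|X_R\|\,\Lambda^{-2q}\Tr(QX_R^{2q}).\]
The average of $Q$ over $\theta$ is at most $(9/R)I$. By \eqref{eq:edge}, some offset has $\Lambda^{-2q}\E\Tr(QX_R^{2q})\le e^{2\omega}/R$. Since $\|X_R\|=O_\P(\sqrt\ell)$ by (F4), the last display is $o_\P(R^{-1/5})$ for this offset.

Finally, by \eqref{eq:block}, the irregular blocks have norm less than $\Lambda$ with high probability. Then $T_\lambda(Y')=T_\lambda(Y)$ for all $\lambda\ge\Lambda$.
\end{proof}

\subsection{Large powers of a Gaussian seminorm}

\begin{lemma}\label{lem:stable}
Let $\varphi_1,\dots,\varphi_K$ be independent copies of a non-zero seminorm $\varphi$ of a Gaussian vector, all depending on $n$, with $K\to\infty$. Define $b$ by $K\P(\varphi>b)=1$. Suppose that the median $\mathfrak m$ of $\varphi$ is $o(b)$ and that $p/\log K\to\gamma\in(1,\infty)$. Then $\max_\alpha(\varphi_\alpha/b)^p$ is tight. Moreover, $\sum_\alpha(\varphi_\alpha/b)^p$, after subtraction of a constant, converges to a stable law of index $2/\gamma$, totally skewed to the right.
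\end{lemma}

\begin{proof}
Let $\psi$ be as in (F3), so that $\psi(\mathfrak m)=0$. A seminorm dominates a linear form of norm $\Lip\varphi$, so $\psi(\lambda)\le\lambda/\Lip\varphi$. The isoperimetric bound and the concavity in (F3) then give, respectively,
\begin{equation}\label{eq:psi}
\frac{\lambda'}\lambda\le\frac{\psi(\lambda')}{\psi(\lambda)}\le\frac{\lambda'-\mathfrak m}{\lambda-\mathfrak m},\qquad\mathfrak m<\lambda\le\lambda' .
\end{equation}
Put $z=\psi(b)$. Then $1-\Phi(z)=1/K$ and $z^2\sim2\log K$. For fixed $y>0$, \eqref{eq:psi} gives $\psi(by^{1/p})=z+(1+o(1))(z/p)\log y$. Hence
\begin{equation}\label{eq:tail}
K\,\P\big((\varphi/b)^p>y\big)\to y^{-2/\gamma}.
\end{equation}

For $0\le t\le\frac12$, \eqref{eq:psi} gives $\psi(be^{-t})\ge z-(1+o(1))zt$, uniformly in $t$. The Gaussian hazard rate is at most $z+1$ on $(-\infty,z]$. Therefore
\[K\,\P(\varphi>be^{-t})\le K^{(2+o(1))t}.\]
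This bound is trivial for $t\ge\frac12$. Fix $a\in(2/\gamma,2)$. For large $n$, the left side of \eqref{eq:tail} is thus at most $y^{-a}$ for all $y\le1$. So, for $\delta\le1$,
\[K\,\E\big[(\varphi/b)^{2p};(\varphi/b)^p\le\delta\big]\le C\delta^{2-a}.\]
This bound and \eqref{eq:tail} are the conditions of the convergence theorem for triangular arrays \cite[\S25]{GK}. The limit has no Gaussian part, and its L\'evy measure lives on $(0,\infty)$ with tail $y^{-2/\gamma}$. Tightness of the maximum follows from \eqref{eq:tail}.
\end{proof}

\subsection{Conclusion}
Let $\varphi_\alpha=(\Tr Y_\alpha^p)^{1/p}$ for regular $\alpha$. Let $\varphi_*=\max_\alpha\varphi_\alpha$, and define $b$ as in Lemma \ref{lem:stable}. Taking $\lambda=\max(\Lambda,\varphi_*)$ in Lemma \ref{lem:decouple} gives $\|X\|\le\max(\Lambda,\varphi_*)+R^{-1/5}$. The lower bound for $\|X\|$ in Lemma \ref{lem:lower} exceeds $\Lambda+R^{-1/5}$. So with high probability
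\[\sigma\sqrt{2\ell-3\log\ell}\le\|X\|\le\varphi_*+R^{-1/5}.\]
Since $\P(\varphi_*\le b)\to1/e$, it follows that $b^2\ge\sigma^2(2\ell-4\log\ell)$ for large $n$. In particular,
\begin{equation}\label{eq:Lb}
(\Lambda/b)^{2p}\le e^{-\gamma\omega+o(\omega)} .
\end{equation}
Also $\varphi_\alpha\le(2R^2)^{1/p}\|Y_\alpha\|$, so the median of $\varphi_\alpha$ is $o(b)$ by \eqref{eq:block}. Thus Lemma \ref{lem:stable} applies to $\Tr Y^p=\sum_\alpha\varphi_\alpha^p$.

Write $y^p=f(y)+g(y)$, where
\[g(y)=\int_\Lambda^\infty p(p-1)\lambda^{p-2}(|y|-\lambda)_+\,d\lambda\]
and $f$ is the function in \eqref{eq:low}. By Lemma \ref{lem:decouple}, with high probability
\[|\Tr g(X)-\Tr g(Y)|\le R^{-1/5}p\,(\varphi_*+R^{-1/5})^{p-1}=o_\P(b^p).\]
Both $X$ and $Y$ are contractive, $\Tr Y^{2q}\le\Tr X_R^{2q}$, and $p>q$. So \eqref{eq:low}, \eqref{eq:edge} and \eqref{eq:Lb} give
\[\Var\Tr f(X)+\Var\Tr f(Y)\le b^{2p}e^{-(\gamma-1)\omega+o(\omega)}=o(b^{2p}).\]
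Hence $\Tr X^p-\Tr Y^p$ is a constant plus $o_\P(b^p)$. The theorem now follows from Lemma \ref{lem:stable}. \qed

\end{document}
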